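# Age-Optimal Updating of Synchronized Flows with Unequal Error Probabilities: A Speed-up Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Kompella proved that one scheduling policy stochastically minimizes every time-dependent, symmetric, non-decreasing age penalty when synchronized flows share identical exponential servers and have a common error probability. We keep synchronized arrivals and exponential transmission times, but give each flow its own error probability and each server its own rate. We study the least speed-up $s^*$ with which one causal policy matches every unit-speed policy, for all these penalties, in the stochastic ordering of processes. We determine $s^*$ within a factor $27/4$ for every such system, and within a factor $4$ for identical servers. Its worst-case order is $\min\{K,1+\ln R\}$, where $K$ is the number of distinct success probabilities and $R$ is the ratio of the largest to the smallest. For one server and $K=2$, we prove that $s^*=2-1/R$. For one server and any $K$, we find the exact speed-up for the weaker goal of matching each order statistic of the ages at each time.

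**Index Terms:** Age of information, multiple flows, transmission errors, speed-up, stochastic ordering.

## I. Introduction

The age of information at a destination is the time since its freshest update was generated [2]. When several flows share a transmitter, their ages can be scored by the average, the maximum, the number of missed deadlines, and in many other ways. A policy that is optimal for all these scores spares the designer from choosing one.

Sun and Kompella [1, Theorem 1] found such a policy. For synchronized arrivals, identical exponential servers, and a common error probability, their Preemptive, Maximum Age First, Last Generated First Served (P-MAF-LGFS) policy minimizes every symmetric non-decreasing age penalty process in stochastic ordering.

Wireless destinations rarely have the same error probability. Once the probabilities differ, the scores conflict: the minimum age favors reliable flows, while the maximum age requires long service of unreliable ones. We ask how much faster the servers must be for the conclusion of [1] to hold against the policies of the original system.

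Let $\theta_1\ge\dots\ge\theta_N>0$ be the success probabilities of the $N$ flows. Let $K$ be the number of distinct values, and let $R=\theta_1/\theta_N$. Raising every flow to the success rate of the best one takes speed $R$. Much less is needed. Our contributions, all for synchronized arrivals and exponential transmission times, are as follows.

- For any number of servers with any rates, we give an explicit number $s_0$ such that the least sufficient speed satisfies $s_0\le s^*\le\frac{27}{4}s_0$. For identical servers the factor is $4$ (Theorem 1). The worst case has order $\min\{K,1+\ln R\}$ (Corollary 2).

- No speed-up is needed if and only if the error probabilities are equal or every flow can have its own server of the highest rate (Corollary 1). This contains [1, Theorem 1], extends it to unequal servers, and adds a converse.

- For one server and two error probabilities, $s^*=2-1/R$ (Theorem 2). The proof uses a coupling in which our policy receives the competitor's transmission outcomes after a delay.

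- For one server and arbitrary error probabilities, speed $1+\sum_{n<N}(1-\theta_{n+1}/\theta_n)$ is necessary and sufficient to match the distribution of each order statistic of the ages at each time (Theorem 3). At unit speed and with zero initial ages, the same number bounds the approximation ratio for all time-averaged order statistics at once (Corollary 3).

We do not determine the exact value of $s^*$ in general.

## II. Related Work

Sample-path proofs of age-optimality were developed for one flow in [3] and for synchronized flows in [4], [1]. They were extended to priority classes in [5]. A recent pathwise comparison for non-stationary channels [6] also relies on the success probability being independent of the chosen source. Our model, and the idea of comparing sorted age vectors along coupled paths, come from [4], [1].

The results we know for flow-dependent errors each treat one objective. Kadota et al. [7] gave approximation guarantees for weighted average age, and index policies for heterogeneous sources were studied in [8]. Srivastava, Sinha, and Jagannathan [9] proved that Maximum Age First minimizes the time-averaged maximum age on a slotted erasure channel and has the best tail exponent. We seek one policy for all symmetric objectives.

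Speed augmentation was introduced by Kalyanasundaram and Pruhs [10]. Simultaneous approximation of symmetric objectives has been studied in static resource allocation [11], [12], where logarithmic factors also arise. Geometric grouping and uniformization are standard tools. Our single-server policy resembles the longest-connected-queue rule [13], although it observes no channel state. The dynamic program in Appendix D is a form of the classical argument for serving stochastically shortest jobs first; see, e.g., [14].

## III. System Model

### A. Notations and Definitions

We write $[N]=\{1,\dots,N\}$, and $x_{[i]}$ for the $i$-th largest entry of a vector $\boldsymbol x$. For random vectors, $\boldsymbol X\le_{\rm st}\boldsymbol Y$ means that $\Pr(\boldsymbol X\in\mathcal U)\le\Pr(\boldsymbol Y\in\mathcal U)$ for every upper set $\mathcal U$. For processes, it means that all finite-dimensional distributions are ordered in this way [15]. A coupling with $X(t)\le Y(t)$ for all $t$ implies this ordering.

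### B. Queueing System Model

There are $N$ flows and $M$ servers. The flows are *synchronized*: the $i$-th packet of every flow is generated at time $S_i\ge0$ and reaches the queue at time $A_i\ge S_i$. These times are arbitrary, except that each bounded interval contains finitely many arrivals. Out-of-order arrivals are allowed.

A server sends one packet at a time, and a flow uses at most one server at a time. Transmission times on server $j$ are exponential with rate $\mu_j$, where $\mu_1\ge\dots\ge\mu_M>0$. Set $\mu_j=0$ for $j>M$, and
$$m(k)=\mu_1+\dots+\mu_k=\sum_{j=1}^M(\mu_j-\mu_{j+1})\min\{j,k\}.\tag{1}$$

A transmission of flow $n$ fails with probability $q_n<1$. The scheduler learns the outcome at once, and a failed packet returns to the queue. Put $\theta_n=1-q_n$, number the flows so that $\theta_1\ge\dots\ge\theta_N$, and set $\theta_n=0$ for $n>N$. Transmission times and errors are independent of one another and of the arrivals. We call a successful transmission a *hit* on its flow.

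Let $\Pi_s$ be the set of causal policies when every $\mu_j$ is replaced by $s\mu_j$. Policies may preempt, idle, and randomize. Let $\mathcal I$ consist of the times $S_i,A_i$ and the initial ages. All probabilities are conditional on $\mathcal I$. Our policies need no advance knowledge of $\mathcal I$, and our lower bounds hold even for policies that have it.

### C. Age Metrics

Let $U_{n,\pi}(t)$ be the generation time of the freshest packet delivered to destination $n$ by time $t$ under policy $\pi$. The age is $\Delta_{n,\pi}(t)=t-U_{n,\pi}(t)$. As in [1], the initial values $U_n(0^-)\le0$ are arbitrary and common to all policies. Let $\mathcal P_{\rm sym}$ be the set of symmetric non-decreasing functions on $[0,\infty)^N$.

**Definition 1.** *Universal Policy:* A policy $P\in\Pi_s$ is *universal at speed $s$* if, for all $\mathcal I$, all $p_t\in\mathcal P_{\rm sym}$, and all $\pi\in\Pi_1$,
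$$\{p_t\circ\boldsymbol\Delta_P(t),\,t\ge0\}\le_{\rm st}\{p_t\circ\boldsymbol\Delta_\pi(t),\,t\ge0\}.\tag{2}$$
The infimum of the speeds at which a universal policy exists is denoted by $s^*$.

Thus [1, Theorem 1] says that P-MAF-LGFS is universal at speed $1$ when $\mu_1=\dots=\mu_M$ and $\theta_1=\dots=\theta_N$.

## IV. Multi-flow Status Update Scheduling: The Multi-server Case

### A. List Policies

A *list policy* keeps the flows in a list, initially in order of decreasing age, and starts at the first arrival. It always sends the freshest packet of a chosen flow, preempting when a fresher one arrives. If that packet has already been delivered, it simulates a dummy transmission with the same statistics. After a hit, real or dummy, the flow moves to the end of the list. The list therefore stays sorted by decreasing age.

**Lemma 1.** Suppose that each ordering of the list is assigned rates $r_n\ge0$ satisfying
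$$\sum_{n\in B}\frac{r_n}{\theta_n}\le s\,m(|B|)\quad\text{for all }B\subseteq[N].\tag{3}$$
Then some list policy in $\Pi_s$ generates hits as a continuous-time Markov chain in which flow $n$ is hit at the rate $r_n$ assigned to the current ordering.

*Proof.* See Appendix A. ∎

### B. Multiple Flows, Multiple Servers, Unequal Error Probabilities

Let $\mathcal G$ be a partition of the flows into groups. For $G\in\mathcal G$, let $\theta_G=\max_{n\in G}\theta_n$ and $R_G=\theta_G/\min_{n\in G}\theta_n$.

**Definition 2.** *Grouped MAF-LGFS (G-MAF-LGFS) policy:* This list policy hits the $i$-th listed member of each group $G$ at rate $\theta_G\mu_i$.

The members of $B\cap G$ contribute at most $R_G\,m(|B\cap G|)$ to the left side of (3). Hence the policy can be run at speed
$$s(\mathcal G)=\max_{B\ne\emptyset}\frac{\sum_{G\in\mathcal G}R_G\,m(|B\cap G|)}{m(|B|)}.$$

For $B=\{n_1<\dots<n_k\}$, with the convention $\theta_{n_l}=0$ for $l>k$, define
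$$f_j(B)=\sum_{i=1}^k\Big(1-\frac{\theta_{n_{i+j}}}{\theta_{n_i}}\Big),\qquad s_0=\max_{B\ne\emptyset}\frac{\sum_{j=1}^M(\mu_j-\mu_{j+1})f_j(B)}{m(|B|)}.\tag{4}$$

**Theorem 1.** (Multiple flows, multiple servers, unequal rates and error probabilities) Suppose that (i) the errors are independent with probabilities $q_n\in[0,1)$, (ii) the flows are synchronized, and (iii) the transmission times are independent and exponential with rates $\mu_j$. Then, for every partition $\mathcal G$, G-MAF-LGFS is universal at speed $s(\mathcal G)$, and
$$s_0\le s^*\le\min_{\mathcal G}s(\mathcal G)\le\tfrac{27}{4}\,s_0.\tag{5}$$
For $M\le N$ identical servers, $27/4$ can be replaced by $4$, and
$$s_0=\frac1M\sum_{n=1}^N\Big(1-\frac{\theta_{n+M}}{\theta_n}\Big).\tag{6}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** Under the conditions of Theorem 1, a universal policy exists at speed $1$ if and only if $\theta_1=\theta_N$ or $\mu_1=\mu_N$. In the first case, it suffices to give the $i$-th fastest server to the $i$-th oldest flow.

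*Proof.* Use one group in the first case and singleton groups in the second. Both give $s(\mathcal G)=1$.

Conversely, $f_j([N])\ge\min\{j,N\}$, and the inequality is strict for all $j<N$ if $\theta_1>\theta_N$. If also $\mu_1>\mu_N$, then $\mu_j>\mu_{j+1}$ for some $j<N$. So (1) and (4) give $s_0>1$. ∎

**Corollary 2.** Under the conditions of Theorem 1,
$$s^*\le\min\{K,\ R,\ e(1+\ln R)\}.$$
For every $M$, $K\ge2$, and $R>1$, some system with $M$ identical servers has $s^*\ge(1-1/e)\min\{K,1+\ln R\}$.

*Proof.* Always $s(\mathcal G)\le\sum_GR_G$. For the three upper bounds, group the flows by the value of $\theta_n$, all together, or by the value of $\lfloor\ln(\theta_1/\theta_n)\rfloor$.

For the lower bound, take $K$ success probabilities in geometric progression, with $M$ flows each. Then (6) gives $s_0=1+(K-1)(1-R^{-1/(K-1)})$. Now use $1-e^{-x}\ge(1-1/e)\min\{1,x\}$. ∎

## V. Multi-flow Status Update Scheduling: The Single-server Case

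In this section $M=1$ and $\mu=\mu_1$. For a set $B$ of flows, let $\lceil v\rceil_B$ be the smallest $\theta_n\ge v$ with $n\in B$. Then
$$f_1(B)=\int_0^{\max_{n\in B}\theta_n}\frac{dv}{\lceil v\rceil_B},\tag{7}$$
and (6) becomes
$$s_0=f_1([N])=1+\sum_{n<N}\Big(1-\frac{\theta_{n+1}}{\theta_n}\Big)\le1+\ln R.$$

**Definition 3.** *Fallback MAF-LGFS (F-MAF-LGFS) policy:* This list policy hits flow $n$ at rate $\mu(\theta_n-\bar\theta_n)^+$. Here $\bar\theta_n$ is the largest success probability of a flow listed before $n$, and $\bar\theta_n=0$ for the first flow.

The hits can be described as follows. *Ticks* occur as a Poisson process of rate $\mu\theta_1$. At each tick, a fresh variable $V$ is drawn uniformly from $(0,\theta_1]$, and the first listed flow $n(V)$ with $\theta_{n(V)}\ge V$ is hit. Consequently,
$$\sum_n\frac{r_n}{\theta_n}=\mu\int_0^{\theta_1}\frac{dv}{\theta_{n(v)}}\le\mu s_0$$
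by (7). So Lemma 1 implements the policy at speed $s_0$.

### A. Two Error Probabilities

**Theorem 2.** (Multiple flows, single server, two error probabilities) Under the conditions of Theorem 1, let $M=1$ and $K=2$. Then F-MAF-LGFS is universal at speed $s_0$, and
$$s^*=s_0=2-\frac1R.$$

*Proof idea.* The competitor may deliver an unreliable flow while our policy delivers a reliable one. The competitor is then left with easier work, so an induction on the sorted ages alone fails. We pass the competitor's outcome to a later attempt of our policy, and limit the delay to as many ticks as there are reliable flows. See Appendix C for the proof. ∎

### B. Arbitrary Error Probabilities

**Theorem 3.** (Multiple flows, single server, order statistics) Under the conditions of Theorem 1, let $M=1$. A policy $P\in\Pi_s$ satisfying
$$\Delta_{[i],P}(t)\le_{\rm st}\Delta_{[i],\pi}(t)\quad\text{for all }\mathcal I,\ i,\ t,\text{ and }\pi\in\Pi_1\tag{8}$$
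exists if and only if $s\ge s_0$. F-MAF-LGFS is such a policy.

*Proof.* See Appendix D. ∎

Condition (8) is weaker than (2). It still orders the expectation and the expected time-average of every penalty $\sum_ig_{i,t}(\Delta_{[i]})$ with non-decreasing $g_{i,t}$. These include the average age, the maximum age, the mean square age, and every sum $\sum_ng(\Delta_n)$ with $g$ non-decreasing.

The next result gives a guarantee without speed-up. It also shows that a logarithmic loss persists for long-run averages. Let $J_{k,\pi}(T)=\frac1T\,\mathbb E\int_0^T\Delta_{[N-k+1],\pi}(t)\,dt$ be the expected time-average of the $k$-th smallest age.

**Corollary 3.** Under the conditions of Theorem 3, let all initial ages be zero.

(a) Let $P\in\Pi_1$ be F-MAF-LGFS with all rates divided by $s_0$. Then $J_{k,P}(T)\le s_0J_{k,\pi}(T)$ for all $k$, all $T>0$, and all $\pi\in\Pi_1$.

(b) Let $\theta_n=2^{1-n}$ and $S_i=A_i=(i-1)/\mu$. If $P\in\Pi_s$ satisfies
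$$\limsup_{T\to\infty}J_{k,P}(T)\le C\inf_{\pi\in\Pi_1}\limsup_{T\to\infty}J_{k,\pi}(T)\quad\text{for all }k,$$
then $sC\ge s_0/4=(N+1)/8$.

*Proof.* See Appendix D. ∎

## VI. Numerical Examples

The following values come from Theorems 1 and 2 and Corollary 2.

| Servers | Success probabilities | $R$ | $s^*$ |
|---|---|---|---|
| One | $0.9$ and $0.3$, any number of flows each | $3$ | $5/3$ |
| $M$ identical | $1$, $0.1$, $0.01$, with $M$ flows each | $100$ | in $[2.8,\,3]$ |
| One | $1,\frac12,\dots,\frac1{512}$ | $512$ | in $[5.5,\,10]$ |

## VII. Conclusion

For synchronized flows and exponential servers, the guarantee of [1] extends to unequal error probabilities at a speed-up that we have determined within a constant factor for every system. We found the exact speed-up for one server with two error probabilities, and for the order statistics of any single-server system. It remains open whether F-MAF-LGFS is universal at speed $s_0$ when $K\ge3$. The exact multi-server value is also open, outside the cases in Corollary 1.

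## Appendix A: Proof of Lemma 1 and a Counting Lemma

*Proof of Lemma 1.* We use the following fact [16, Sec. 2.C]. Let $\boldsymbol x,\boldsymbol y\in[0,\infty)^N$ satisfy $\sum_{i\le k}x_{[i]}\le\sum_{i\le k}y_{[i]}$ for all $k$. Then $\boldsymbol x$ is a convex combination of vectors obtained by permuting $\boldsymbol y$ and setting some entries to zero.

By (3), this applies to $x_n=r_n/\theta_n$ and $y_j=s\mu_j$. Hence $\boldsymbol x=\sum_aw_a\boldsymbol x^a$, where $\boldsymbol x^a$ lists the service rates of the flows under a feasible assignment $a$ of servers.

Let $\Lambda=s\,m(N)$, and work in epochs. In each epoch, use assignment $a$ with probability $w_a$, and start an independent exponential timer of rate $\Lambda-\sum_n\theta_nx_n^a\ge0$. End the epoch at the first hit or when the timer rings.

For every $a$, the epoch length is exponential with rate $\Lambda$ and is independent of how the epoch ends. The epoch ends with a hit on flow $n$ with probability $\sum_aw_a\theta_nx_n^a/\Lambda=r_n/\Lambda$. This is the required chain in uniformized form. ∎

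For $\tau\in\mathbb R$, define the set of *stale* flows $Z_\pi(\tau,t)=\{n:U_{n,\pi}(t)<\tau\}$. Then
$$\Delta_{[i],\pi}(t)>t-\tau\iff|Z_\pi(\tau,t)|\ge i.\tag{9}$$
Hence (2) follows from any coupling in which
$$|Z_P(\tau,t)|\le|Z_\pi(\tau,t)|\quad\text{for all }\tau,t.\tag{10}$$

Let $Z(\tau)=\{n:U_n(0^-)<\tau\}$ and $\alpha(\tau)=\min\{A_i:S_i\ge\tau\}$, with $\min\emptyset=\infty$.

**Lemma 2.** For $t<\alpha(\tau)$, every policy has $Z_\pi(\tau,t)=Z(\tau)$. For $t\ge\alpha(\tau)$, the set $Z_\pi(\tau,t)$ contains all flows of $Z(\tau)$ that were not hit during $[\alpha(\tau),t]$. Under a list policy it consists of exactly these flows, and it is always a prefix of the list. Finally, either $Z(\tau)=[N]$ or $\alpha(\tau)$ is the first arrival time.

*Proof.* No packet generated at or after $\tau$ is available before $\alpha(\tau)$. From that time on, every hit of a list policy leaves its destination with such a packet. The prefix property holds because the list is sorted by age. If $\tau>0$, all flows are initially stale. If $\tau\le0$, every packet has $S_i\ge\tau$. ∎

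## Appendix B: Proof of Theorem 1

**Lemma 3.** *(Coupling and Inductive Comparison)* Let $P$ be G-MAF-LGFS. Every $\pi\in\Pi_1$ can be coupled with $P$ so that (10) holds.

*Proof.* For each group $G$, take an independent unit-intensity Poisson process of points $(t,y)$, with $t$ after the first arrival and $0<y\le\theta_Gm(|G|)$. At a point with $\theta_Gm(i-1)<y\le\theta_Gm(i)$, policy $P$ hits its $i$-th listed member of $G$.

For $\pi$, sort the members of $G$ by decreasing age just before $t$. Let $c_i(t)$ be the total hit rate of the first $i$ members under the current assignment of $\pi$. They use at most $i$ servers, so $c_i(t)\le\theta_Gm(i)$. Let $\pi$ hit its $i$-th member if $c_{i-1}(t)<y\le c_i(t)$. Generate its failed transmissions from separate Poisson processes. By memorylessness and Poisson thinning, both policies have the correct laws.

Fix $\tau$ and $G$. Let $z_P$ and $z_\pi$ count the stale members of $G$ under the two policies. They are equal initially, and each falls by at most one at a point. So $z_P\le z_\pi$ can first fail only when $z_P=z_\pi=z$ and $z_\pi$ falls.

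At such a point $t\ge\alpha(\tau)$, and $\pi$ hits one of its $z$ oldest members. Thus $y\le c_z(t)\le\theta_Gm(z)$, and $P$ hits one of its first $z$ members. By Lemma 2, $z_P$ falls too. Summing over the groups gives (10). ∎

**Lemma 4.** *(Converse)* For any $M$, if $P\in\Pi_s$ satisfies (8), then $s\ge s_0$.

*Proof.* Fix $B=\{n_1<\dots<n_k\}$ and let $B_i=\{n_i,\dots,n_k\}$. Put $w_1=1/\theta_{n_1}$ and $w_i=1/\theta_{n_i}-1/\theta_{n_{i-1}}\ge0$ for $i>1$. Let $H_i(t)$ count the hits of $P$ on $B_i$ during $[0,t]$.

A hit on $n_l$ has total weight $1/\theta_{n_l}$ in $\sum_iw_iH_i(t)$. The expected number of such hits is $\theta_{n_l}$ times the expected integral of that flow's service rate. The flows in $B$ receive total service rate at most $s\,m(k)$. Therefore
$$\sum_{i=1}^kw_i\,\mathbb E[H_i(t)]\le s\,m(k)\,t.\tag{11}$$

Now give flow $n_i$ initial age $i$, give all other flows initial age $0$, and let $S_1=A_1=0$. For $0<t<1$, the event $\Delta_{[k-i+1]}(t)\ge i$ occurs exactly when no flow of $B_i$ has been hit.

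Consider the unit-speed policy that assigns the servers, fastest first, to $n_i,n_{i+1},\dots,n_k$. Under this policy the event has probability $e^{-b_it}$, where $b_i=\sum_j\mu_j\theta_{n_{i+j-1}}$. So (8) gives $\mathbb E[H_i(t)]\ge1-e^{-b_it}$.

Substitute this into (11), divide by $t$, and let $t\downarrow0$. With $b_{k+1}=0$, summation by parts gives
$$s\,m(k)\ge\sum_iw_ib_i=\sum_i\frac{b_i-b_{i+1}}{\theta_{n_i}}=\sum_j(\mu_j-\mu_{j+1})f_j(B).$$
The last step uses $b_i-b_{i+1}=\sum_j(\mu_j-\mu_{j+1})(\theta_{n_i}-\theta_{n_{i+j}})$. Maximizing over $B$ proves the lemma. ∎

*Proof of Theorem 1.* Lemma 3 shows that G-MAF-LGFS is universal. Since $\boldsymbol x\mapsto x_{[i]}$ belongs to $\mathcal P_{\rm sym}$, (2) implies (8). Hence $s^*\ge s_0$ by Lemma 4. It remains to choose the groups.

*General servers.* Let $c=3/2$, and group the flows according to the interval $(c^{-l-1},c^{-l}]$ that contains $\theta_n$. Then $R_G\le c$.

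If a set $D$ of flows meets group $l$, then $\lceil v\rceil_D\le c^{-l}$ for all $v\in(c^{-l-2},c^{-l-1}]$. This interval contributes at least $(c-1)/c^2=2/9$ to the integral (7). So $f_1(D)$ is at least $2/9$ times the number of groups that $D$ meets.

Fix $B=\{n_1<\dots<n_k\}$ and $j$. Split $B$ into sets $D$ according to the residue of $i$ modulo $j$. Then $f_j(B)=\sum_Df_1(D)$. The members of $B\cap G$ are consecutive in $B$, so $G$ meets exactly $\min\{j,|B\cap G|\}$ of these sets. Hence
$$f_j(B)\ge\frac29\sum_G\min\{j,|B\cap G|\}.$$
Multiply by $\mu_j-\mu_{j+1}$, sum over $j$, and use (1). This gives $\sum_Gm(|B\cap G|)\le\frac92s_0\,m(|B|)$. Therefore $s(\mathcal G)\le\frac{27}4s_0$.

*Identical servers.* For any partition of $[N]$ into intervals,
$$\sum_G\min\{M,|B\cap G|\}=\#\{i\le k:\ i+M>k,\text{ or }n_i\text{ and }n_{i+M}\text{ lie in different groups}\}.\tag{12}$$

First, cut independently between each $n$ and $n+1$ with probability $1-\theta_{n+1}/\theta_n$. The expectation of the right side of (12) is then $f_M(B)$. The left side shows that $f_M(B)$ is non-decreasing in $B$ and lies between $\min\{M,|B|\}$ and $|B|$. So $f_M(B)/\min\{M,|B|\}$ is largest at $B=[N]$, which proves (6).

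Next, group the flows by $\lfloor\zeta+\log_2\theta_n\rfloor$, with $\zeta$ uniform on $[0,1)$. Then $R_G\le2$. Flows $n$ and $n+M$ are separated with probability
$$\min\{1,\log_2(\theta_n/\theta_{n+M})\}\le2(1-\theta_{n+M}/\theta_n).$$
By (12) and (6), some $\zeta$ gives $\sum_G\min\{M,|G|\}\le2Ms_0$. For this partition, the ratio defining $s(\mathcal G)$ is at most $2$ when $|B|\le M$, and at most $4s_0$ otherwise. Since $s_0\ge1$, we obtain $s(\mathcal G)\le4s_0$. ∎

## Appendix C: Proof of Theorem 2

Let $P$ be F-MAF-LGFS and fix $\pi\in\Pi_1$. Number the ticks $1,2,\dots$ from the first arrival. We generate the hits of $\pi$ at these same ticks. If $\pi$ is transmitting flow $n$ at a tick, the transmission ends and succeeds with probability $\theta_n/\theta_1$. Further failures come from an independent Poisson process of rate $\mu(1-\theta_1)$. This gives $\pi$ its correct law, for any $K$.

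Now let $K=2$. Call the $F$ flows with success probability $\theta_1$ *good*, and the others *poor*. At a tick where the first listed flow is good, $P$ hits that flow. Every other tick is a *trial*. At the $k$-th trial, $P$ reads a coin $\xi_k$. It hits the first listed flow if $\xi_k=1$, and the first listed good flow if $\xi_k=0$. The coins are i.i.d. with $\Pr(\xi_k=1)=1/R$.

Let $\ell_k$ be the tick of the $k$-th trial. Since $P$ moves deterministically between trials, $\ell_k$ is a function of $\xi_1,\dots,\xi_{k-1}$.

To generate the outcomes of $\pi$, keep a pointer $k$, initially $1$. At tick $i$, apply one of three rules.

1. If $\pi$ is transmitting a poor flow and $\ell_k\le i+F$, its outcome is $\xi_k$. We say that trial $k$ is *shared at tick $i$*, and increase $k$ by one.
2. If $\pi$ is transmitting a poor flow and $\ell_k>i+F$, its outcome is an independent coin with mean $1/R$. We call tick $i$ an *overflow*.
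3. Otherwise $\pi$ hits a good flow or is idle. If $\ell_k=i$, we call trial $k$ *unshared* and increase $k$ by one.

**Lemma 5.** *(Coupling Lemma)* Both policies have their correct laws under this construction. The pointer passes the trials in order, at most one per tick, and it passes trial $k$ at a tick in $[\ell_k-F,\ell_k]$.

*Proof.* The evolution of $P$ depends only on the ticks and the i.i.d. coins, so its law is unchanged.

If the pointer is $k$ at the start of a tick, the construction of $\pi$ has inspected at most $\xi_1,\dots,\xi_{k-1}$. These coins also determine $\ell_k$. Hence $\xi_k$ is independent of the history of $\pi$ and of the choice of rule. So every transmission of a poor flow at a tick succeeds with conditional probability $1/R$.

The rules preserve the inequality $\ell_k\ge i$ at the start of tick $i$. This gives the last assertion. ∎

**Lemma 6.** *(Comparison)* Let $Z$ be a prefix of the list of $P$ at the start of tick $a$. Suppose that $Z=[N]$ or $a=1$. Let $C_P(b)$ and $C_\pi(b)$ count the distinct flows of $Z$ hit during ticks $a,\dots,b$. Then $C_P(b)\ge C_\pi(b)$ for all $b\ge a$.

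*Proof.* We may assume $C_P(b)<|Z|$. Throughout $[a,b]$, the flows of $Z$ that $P$ has not yet hit then form a nonempty prefix of its list. Call a tick *useful* if $P$ hits one of them. Thus $C_P$ counts useful ticks, and every trial in $[a,b]$ with coin $1$ is useful.

As long as this prefix contains a good flow, every tick is useful. If this lasts through tick $b$, we are done. Otherwise, let $c\in[a,b]$ be the first tick at whose start the prefix contains no good flow. Let $F'$ be the number of good flows in $Z$. Then:

- $c\ge a+F'$, and all ticks in $[a,c)$ are useful;
- every tick in $[c,b]$ is a trial, and it is useful exactly when its coin is $1$.

*Case 1: All trials in $[c,b]$ are shared.* By Lemma 5, they are shared at distinct ticks in $[c-F,b]$. These ticks lie in $[a,b]$, because either $F'=F$ or $a=1$. Each useless tick of $P$ thus corresponds to a different failure of $\pi$ in $[a,b]$. Hence $C_\pi(b)\le C_P(b)$.

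*Case 2: Some trial in $[c,b]$ is unshared.* Let $d$ be the tick of the last one. The trials in $(d,b]$ are shared at distinct ticks in $(d,b]$. As in Case 1,
$$C_\pi(b)-C_\pi(d)\le C_P(b)-C_P(d).$$
It remains to show that $C_\pi(d)\le C_P(d)$. Note that every trial shared at a tick in $[a,d]$ occurs in $[a,d)$, because the pointer passes it before the trial at $d$.

Suppose first that $[a,d]$ contains no overflow. Each hit of $\pi$ on a poor flow in $[a,d]$ then comes from a different trial in $[a,d)$ with coin $1$. Therefore
$$C_\pi(d)\le F'+\#\{\text{trials in }[a,d]\text{ with coin }1\}=C_P(d).$$

Otherwise, let $g$ be the last overflow in $[a,d]$, and let $k$ be the pointer at that tick. Then $g+F<\ell_k\le d$. The pointer passed all earlier trials by tick $g-1$, so they occur by tick $g+F-1$. Hence tick $g+F$ is not a trial, which forces $g+F<c$. All ticks in $[a,g+F]$ are therefore useful.

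Let $h$ be the number of hits of $\pi$ on poor flows in $(g,d]$. They come from distinct trials with index at least $k$ and coin $1$. These trials are useful ticks in $(g+F,d)$, so
$$C_P(d)\ge(g+F-a+1)+h.$$
On the other hand, $\pi$ hits at most $g-a+1$ flows during $[a,g]$. During $(g,d]$ it hits at most $F$ distinct good flows and at most $h$ poor flows. Hence $C_\pi(d)\le(g-a+1)+F+h\le C_P(d)$. ∎

*Proof of Theorem 2.* Fix $\tau$. Both policies have stale set $Z(\tau)$ until the first tick $a$ at or after $\alpha(\tau)$. By Lemma 2, the pair $Z=Z(\tau)$ and $a$ satisfies the hypothesis of Lemma 6. If $b\ge a$ is the last tick by time $t$, then
$$|Z_P(\tau,t)|=|Z|-C_P(b)\le|Z|-C_\pi(b)\le|Z_\pi(\tau,t)|.$$
The coupling does not depend on $\tau$ or $t$, so (10) holds. Thus $P$ is universal at speed $s_0=2-1/R$. Theorem 1 gives the matching lower bound. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 3

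*Proof of Theorem 3.* Necessity is Lemma 4. For sufficiency, let $P$ be F-MAF-LGFS, which Lemma 1 implements at every speed $s\ge s_0$. Represent $\pi\in\Pi_1$ on ticks as in the first paragraph of Appendix C, and condition on the tick times.

Let $\rho_n=\theta_n/\theta_1$, and let $Y_n$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\rho_n$. Fix $i$. For a set $Z$ with $|Z|\ge i$, let $Z^*$ consist of its $|Z|-i+1$ smallest indices. For $|Z|<i$, let $Z^*=\emptyset$. Define
$$v_r(Z)=\Pr\Big(\sum_{n\in Z^*}Y_n\le r\Big),\qquad r=0,1,\dots$$
For $|Z|\ge i$, $z=\min Z$, and $n\in Z$, we claim that
$$v_r(Z)\le v_r(Z\setminus\{z\})\le v_r(Z\setminus\{n\}),\tag{13}$$
$$\rho_nv_r(Z\setminus\{n\})+(1-\rho_n)v_r(Z)\le v_{r+1}(Z),\tag{14}$$
with equality in (14) when $n\in Z^*$.

If $n\in Z^*$, removing $n$ deletes $Y_n$ from the sum. Then (13) follows from $Y_z\le_{\rm st}Y_n$. Equality in (14) follows by conditioning on whether $Y_n=1$.

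If $n\notin Z^*$, removing $n$ has the same effect on the sum as removing $n'=\max Z^*$. Since $\rho_n\le\rho_{n'}$, both claims follow from those for $n'$.

Start with a set $Z$, and consider the probability that fewer than $i$ of its members remain unhit after $r$ ticks. It equals $v_r(Z)$ if $r=0$ or $|Z|<i$. We now use induction on $r$.

- Under $\pi$, the probability is at most $v_r(Z)$ from every history. Serving a member of $Z$ is covered by (14). Serving another flow or idling is covered by $v_r(Z)\le v_{r+1}(Z)$.
- Under $P$, it is at least $v_r(Z)$ whenever $Z$ is a prefix of the list. A tick hits some member of $Z$ exactly when $V\le\theta_z$, which has probability $\rho_z$. The unhit members again form a prefix. The induction step follows from (13) and the equality in (14) for $n=z$.

Apply these bounds to $Z(\tau)$ and the ticks in $[\alpha(\tau),t]$. By Lemma 2,
$$\Pr(|Z_P(\tau,t)|\ge i)\le\Pr(|Z_\pi(\tau,t)|\ge i).$$
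By (9), this is (8). ∎

*Proof of Corollary 3.* Let $W(u)=\max(\{0\}\cup\{S_l:A_l\le u\})$. Let $X_k$ be a sum of independent exponential variables with rates $\mu\theta_1,\dots,\mu\theta_k$. Put $i=N-k+1$.

For $\tau>0$ we have $Z(\tau)=[N]$. The time taken by $Y_1+\dots+Y_k$ ticks is distributed as $X_k$. Also, $\alpha(\tau)+X_k\le t$ exactly when $W(t-X_k)\ge\tau$. For $\tau\le0$, no flow is stale. So the two bounds in the preceding proof, with the ticks of $P$ slowed by the factor $s_0$, give
$$t-W(t-X_k)\le_{\rm st}\Delta_{[i],\pi}(t),\qquad\Delta_{[i],P}(t)\le_{\rm st}t-W(t-s_0X_k).\tag{15}$$

(a) For $x\ge0$,
$$\int_0^T\big(t-W(t-x)\big)\,dt=\int_0^T\big(t-W(t)\big)\,dt+\int_{T-x}^TW(u)\,du.$$
This function of $x$ is nonnegative, and it is concave because $W$ is non-decreasing. Its value at $s_0x$ is therefore at most $s_0$ times its value at $x$. Taking $x=X_k$ and using (15) proves (a).

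(b) Consider the unit-speed list policy that always serves the first listed flow among $1,\dots,k$. Starting at time $\alpha(\tau)$, it hits all these flows in a time distributed as $X_k$. So it attains the first bound in (15). For the given arrivals, $t-W(t-X_k)\le X_k+1/\mu$, and $\mathbb E[X_k]=(2^k-1)/\mu$. The infimum in (b) is thus at most $2/(\mu\theta_k)$.

Now let $P$ be the policy in (b), and let $H_k(T)$ count its hits on flows $k,\dots,N$ during $[0,T]$. Any $k$ flows include one of these flows. So the $k$-th smallest age is at least the time since the last such hit, or since time $0$ if there has been none. As in [7], the Cauchy–Schwarz inequality applied to the $H_k(T)+1$ gaps, followed by Jensen's inequality, gives
$$J_{k,P}(T)\ge\frac{T}{2(\mathbb E[H_k(T)]+1)}.$$
Hence $\liminf_{T\to\infty}\mathbb E[H_k(T)]/T\ge\mu\theta_k/(4C)$ for every $k$. Inequality (11), with $B=[N]$, now yields
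$$s\ge\frac1{4C}\sum_{k=1}^Nw_k\theta_k=\frac{s_0}{4C}.$$
Since $s_0=(N+1)/2$ for these success probabilities, (b) follows. ∎
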